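# Which Performative Effects Preserve PAC Learnability?

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier can change the population on which it is evaluated. Kirev et al. (2025) asked when such problems can be PAC learned from pre-deployment data, and gave two families of effects under which every class of finite VC dimension stays learnable. We characterize the effects with this property. An effect may move features and labels, depend on the whole classifier, and couple individuals to one another. For necessity we assume only that it ignores one auxiliary attribute and leaves one group of individuals alone.

Learnability is preserved if and only if two conditions hold: plug-in estimates of risk differences are asymptotically unbiased, and the risk has vanishing *block sensitivity*. The latter means that many disjoint changes to a classifier cannot each move its risk noticeably. If both conditions hold, minimizing the plug-in risk learns every class from a sample linear in its VC dimension. If either fails, some class of VC dimension one has no proper learner. The main tool is a version of Nisan's theorem on block sensitivity for functions with values in a metric space.

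## 1 Introduction

Applicants adapt to a hiring rule, patients react to a prognosis, and drivers congest a road that was predicted to be empty. In each case the test distribution depends on the model, a situation known as performative prediction (Perdomo et al., 2020).

Kirev et al. (2025) gave this problem a PAC formulation. The learner knows how the population responds, but must choose a classifier using only samples from the unknown original distribution. They showed that finite VC dimension suffices for linear drifts of the label probability and for known bounded reweightings. Both results construct an unbiased *performative empirical risk* (PER) and minimize it (PERM). Both also require the effect on an individual to depend on the classifier only through that individual's own prediction.

This leaves the general question open. Which performative effects keep every learnable class learnable? Could another algorithm handle more effects than PERM does?

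**Contributions.** We answer both questions for all distribution maps satisfying two structural assumptions (Section 3). The assumptions impose no continuity, locality or parametric form.

First, we show that a map preserves PAC learnability exactly when two explicit sequences, its *bias* and its *block sensitivity*, tend to zero (Theorem 4.1). Neither sequence refers to a hypothesis class or a learner. It follows that PERM learns all VC classes whenever any algorithms do, and that classes of VC dimension one decide the matter. It also follows that the worst-case sample complexity is linear in the VC dimension whenever learnability is preserved.

Next, we prove that block sensitivity alone controls the covering numbers of a VC class, in any pseudometric (Lemmas 4.1 and 4.2). This replaces the contraction arguments of earlier work. Those arguments fail here because the predictions that matter can change with the classifier.

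Finally, we treat individuals who respond separately from one another (Section 5). If their total block sensitivity is at most $T$, then $\widetilde O(dT/\epsilon^2)$ samples suffice for VC dimension $d$. This is optimal in the worst case, up to logarithms.

## 2 Related Work

**Performative Prediction.** Much of the literature seeks stable or optimal models through repeated deployment (Perdomo et al., 2020; Farina and Perdomo, 2026). The closest work to ours is Kirev et al. (2025), from whom we take the learning model and the idea of PERM. Rodemann et al. (2026) prove generalization bounds for strongly convex losses and unknown maps that are Lipschitz in Wasserstein distance. Both papers give sufficient conditions for learning, whereas ours are also necessary.

**Strategic and Adversarial Classification.** Finite VC dimension does not guarantee proper learning under adversarial perturbations (Montasser et al., 2019) or strategic responses (Zhang and Conitzer, 2021; Sundaram et al., 2021; Filmus et al., 2026). Cohen et al. (2024) show that manipulation graphs of bounded degree preserve learnability, with a logarithmic cost in the degree that is unavoidable in general. Raman et al. (2023) study losses that are functions of the error probability under a random perturbation. They show that Lipschitz functions preserve proper learnability and that thresholds need not. Our criterion accounts for each of these boundaries. Our hard class builds on a device of Montasser et al. (2019), in which each hypothesis is given its own set of points to alter.

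**Block Sensitivity.** Nisan (1991) introduced block sensitivity and proved that a Boolean function of block sensitivity $b$ has certificates of size at most $b^2$. Fractional certificates were studied by Aaronson (2008) and Tal (2013), and for bounded low-degree polynomials by Lovett and Zhang (2023). Lemma 4.1 gives fractional certificates for arbitrary metric-valued functions. Its translation-invariant case is a finite form of the theorem of Kalton and Roberts (1983) on submeasures, and we borrow their idea of splitting sets along the edges of a bipartite graph. Lemma 4.2 combines the decision-tree argument of Beals et al. (2001) with the packing bound of Haussler (1995).

## 3 Framework

### 3.1 Basic Setup

A classifier is a measurable function $h:\mathcal X\to\mathcal Y=\{-1,1\}$. A *distribution map* sends a classifier $h$ and a distribution $D$ on $\mathcal X\times\mathcal Y$ to a new distribution $\widetilde D(h,D)$. The performative risk is
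$$\mathrm{PR}_D(h)=\mathbb P_{(X,Y)\sim\widetilde D(h,D)}[h(X)\ne Y].$$

**Definition 3.1** (Kirev et al., 2025). An *$(\epsilon,\delta)$-learner* for $\mathcal H$ receives a fixed number of i.i.d. samples from $D$ and returns $\hat h\in\mathcal H$. For every $D$, with probability at least $1-\delta$, it must satisfy
$$\mathrm{PR}_D(\hat h)\le\inf_{h\in\mathcal H}\mathrm{PR}_D(h)+\epsilon .$$
The class is *learnable* if such a learner exists for all $\epsilon,\delta\in(0,1)$.

Learners are therefore proper. They may be randomized and may depend on the map. We call a map *PAC-preserving* if every class of finite VC dimension is learnable under it.

**Performative empirical risk.** Let $\widehat D_S$ be the empirical distribution of a sample $S$ of size $n$. We define PER for an arbitrary map by plugging in:
$$\mathrm{PR}_S(h):=\mathrm{PR}_{\widehat D_S}(h).$$
PERM returns any $h\in\mathcal H$ that minimizes $\mathrm{PR}_S$ to within $1/n$. For linear drifts, $\mathrm{PR}_S$ is the estimator of Kirev et al. (2025).

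**Conventions.** Singletons are measurable. We make the customary assumption that PER and the suprema below are measurable functions of the sample, which is automatic for countable $\mathcal X$. The letter $C$ denotes absolute constants.

### 3.2 Structural Assumptions

Our upper bounds hold for every map. For the lower bounds we write $\mathcal X=\mathcal V\times\mathbb N$ and call the second coordinate a *tag*. One may think of a branch code, which a classifier can use but which has no bearing of its own on how people respond.

For $\tau:\mathbb N\to\mathbb N$, let $(h\circ\tau)(v,w)=h(v,\tau(w))$. Let $\tau D$ be the distribution obtained from $D$ by applying $\tau$ to the tag.

**Assumptions 3.1.**

- **(A1) Tags are irrelevant.** $\mathrm{PR}_D(h\circ\tau)=\mathrm{PR}_{\tau D}(h)$ for all $h,D,\tau$.
- **(A2) Some group is inert.** There is $v_0\in\mathcal V$ such that, for all $h,D$, all $t\in[0,1]$ and all $z=((v_0,w),y)$,
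$$\widetilde D\big(h,(1-t)D+t\delta_z\big)=(1-t)\widetilde D(h,D)+t\delta_z .$$

By (A1), it makes no difference whether tags are recoded in the data or inside the classifier. By (A2), individuals with feature $v_0$ neither react nor influence others. Any map can be extended to satisfy (A2); see Remark 4.1.

**Individual maps.** A map is *individual* if it passes each example $z$ through a Markov kernel that depends on $h$ but not on $D$. Then $\mathrm{PR}_D(h)=\mathbb E_D\,\ell(h,Z)$, where $\ell(h,z)$ is the probability of error after $z$ responds. Linear drifts, strategic responses and adversarial perturbations are all of this kind. Indeed, every loss $\ell\in[0,1]$ arises in this way: keep the features, and let the label contradict the prediction with probability $\ell(h,z)$.

An individual map on $\mathcal V$ extends to $\mathcal V\times\mathbb N$ by letting a person with tag $w$ keep the tag and respond to $h(\cdot,w)$. The extension always satisfies (A1).

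## 4 A Characterization of PAC-Preserving Maps

We state the characterization and then its two halves. Proofs are in the supplementary material.

### 4.1 Bias and Block Sensitivity

A *block* is a measurable set $B\subseteq\mathcal X$. We write $h^B$ for $h$ with its predictions on $B$ reversed.

**Definition 4.1.** The *bias* and the *block sensitivity* of a map are
$$\mathrm{bias}(m)=\sup_{D,f,g}\Big|\mathbb E_{S\sim D^m}\big[\mathrm{PR}_S(f)-\mathrm{PR}_S(g)\big]-\big[\mathrm{PR}_D(f)-\mathrm{PR}_D(g)\big]\Big|,$$
$$\mathrm{sens}(k)=\sup_{D,h,B_1,\dots,B_k}\ \frac1k\sum_{j=1}^k\big|\mathrm{PR}_D(h^{B_j})-\mathrm{PR}_D(h)\big|.$$
Here $f,g,h$ range over all classifiers, and the blocks are pairwise disjoint.

Linear drifts have $\mathrm{bias}(m)=0$ and $\mathrm{sens}(k)\le1/k$, because each individual lies in at most one block.

**Theorem 4.1.** *Under Assumptions 3.1, the following are equivalent.*

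- *(a) The map is PAC-preserving.*
- *(b) Every class of VC dimension at most one is learnable.*
- *(c) $\mathrm{bias}(m)\to0$ as $m\to\infty$, and $\mathrm{sens}(k)\to0$ as $k\to\infty$.*
- *(d) For every $\epsilon$ there is a constant $C_\epsilon$, depending only on $\epsilon$ and the map, with the following property. PERM is an $(\epsilon,\delta)$-learner for every class of VC dimension $d\ge1$ whenever $n\ge C_\epsilon(d+\ln(1/\delta))$.*

*The implications (c)$\Rightarrow$(d)$\Rightarrow$(a)$\Rightarrow$(b) hold without the assumptions.*

The implications (d)$\Rightarrow$(a)$\Rightarrow$(b) are immediate. Theorem 4.2 gives (c)$\Rightarrow$(d), and Propositions 4.1 and 4.2 give (b)$\Rightarrow$(c). The linear dependence on $d$ is optimal, since the problem on inert points is ordinary classification.

### 4.2 Generalization Bounds

Call a pseudometric $\rho$ on classifiers *$(b,\epsilon)$-insensitive*, for an integer $b\ge1$, if the following holds for every $h$: any family of pairwise disjoint blocks has at most $b$ members $B$ with $\rho(h,h^B)>\epsilon$.

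This condition concerns only disjoint changes. The first lemma shows that it also controls overlapping ones.

**Lemma 4.1.** *Let $\Omega$ be a finite set and let $\rho$ be $(b,\epsilon)$-insensitive on $\{-1,1\}^\Omega$. For every $h$ there is a probability measure $\mu_h$ on $\Omega$ such that, for all $B\subseteq\Omega$,*
$$\mu_h(B)<\frac1{4b^2}\quad\Longrightarrow\quad\rho(h,h^B)\le2\epsilon .$$

The measure $\mu_h$ varies with $h$, so a single application of a VC covering bound is not enough. It turns out that $b+1$ successive applications are.

**Lemma 4.2.** *Let $\rho$ be $(b,\epsilon)$-insensitive on the set of all classifiers, and let $\mathcal H$ have VC dimension $d\ge1$. Then $\mathcal H$ has a $3\epsilon$-cover $G\subseteq\mathcal H$ in $\rho$ with $\ln|G|\le C\,d\,b\ln(2b)$.*

PER need not be an average over data points. When the bias is small, however, it is uniformly close to a U-statistic, up to a term that does not depend on the classifier. Together with Lemma 4.2, this gives the following bound.

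**Theorem 4.2.** *Consider any distribution map, and let $\mathrm{bias}(m)\le\epsilon$ and $\mathrm{sens}(k)\le\epsilon$ for some $\epsilon\in(0,1)$. Suppose that $\mathcal H$ has VC dimension $d\ge1$ and*
$$n\ge\frac{Cm}{\epsilon^2}\Big(dk\ln(2k)+m\ln\frac2\delta\Big).$$
*Then for every $D$, with probability at least $1-\delta$ over $S\sim D^n$,*
$$\sup_{f,g\in\mathcal H}\Big|\big[\mathrm{PR}_S(f)-\mathrm{PR}_S(g)\big]-\big[\mathrm{PR}_D(f)-\mathrm{PR}_D(g)\big]\Big|\le18\epsilon .$$
*In particular, PERM is a $(19\epsilon,\delta)$-learner.*

### 4.3 Necessity of the Two Conditions

A learner has only to choose a classifier and need not estimate any risk. An inert group nevertheless lets us extract an almost unbiased estimator from it.

**Proposition 4.1.** *Under (A1) and (A2), if every two-element class is learnable, then $\mathrm{bias}(m)\to0$.*

**Proposition 4.2.** *Under (A1), if every countable class of VC dimension at most one is learnable, then $\mathrm{sens}(k)\to0$.*

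**Remark 4.1** (Adding an inert group). Given a map satisfying (A1), add a new value $v_0$ to $\mathcal V$. For $D$ on the old space and $Q$ carried by $v_0$, send $(1-t)D+tQ$ to $(1-t)\widetilde D(h,D)+tQ$. This extension satisfies both assumptions.

Its block sensitivity lies between $\mathrm{sens}(k)$ and $\max\{\mathrm{sens}(k),1/k\}$. Conditioning on the number $j$ of non-inert samples shows that its bias lies between $\mathrm{bias}(m)$ and $\max_{1\le j\le m}(j/m)\,\mathrm{bias}(j)$. The truth of (c) is therefore unchanged. Under (A1) alone, (c) thus holds exactly when the map is PAC-preserving after an unresponsive group is added.

**Remark 4.2** (Neither assumption can be dropped). Take $\mathrm{PR}_D(h)=\mathbf 1\{h\equiv1\}$ and add an inert group. Then (A2) holds and PER converges uniformly on every VC class, but $\mathrm{sens}(k)=1$.

Alternatively, replace all labels by fair coins when $\mathbb P_D[Y=1]$ is rational, and change nothing otherwise. Then (A1) holds and ordinary ERM learns every VC class. However, PER is constant, so $\mathrm{bias}(m)=1$.

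## 5 Learnability under Specific Performative Maps

Individual maps have zero bias, so (A2) is not needed for them. Theorem 4.2 and Proposition 4.2 leave a single condition.

**Corollary 5.1.** *An individual map satisfying (A1) is PAC-preserving if and only if $\mathrm{sens}(k)\to0$.*

For these maps, the supremum defining $\mathrm{sens}$ may be restricted to point masses $D$, by the triangle inequality. In many examples $k\,\mathrm{sens}(k)$ is bounded, and then we can determine the worst-case rate.

**Theorem 5.1.** *Suppose an individual map satisfies $\mathrm{sens}(k)\le T/k$ for all $k$, where $T\ge1$. Then PERM is an $(\epsilon,\delta)$-learner for every class of VC dimension $d\ge1$ whenever*
$$n\ge\frac C{\epsilon^2}\Big(dT\ln^3\frac{2T}\epsilon+\ln\frac1\delta\Big).$$
*Conversely, for all integers $T\ge2$ and $d\ge1$, there are such a map and a class of VC dimension at most $d$ that require $\Omega(dT/\epsilon^2)$ samples for $\epsilon,\delta<1/64$.*

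Linear drifts have $T=1$, where the bound of Kirev et al. (2025) is better by the logarithmic factor. The following examples lie outside their results. The individual maps among them are extended to tags as in Section 3.2.

**Best responses.** A person at $v$ moves to a positively classified point of $N(v)\ni v$ if there is one. Let $\Lambda=\sup_v|N(v)|$. At most $\Lambda$ disjoint blocks meet $N(v)$. At the all-negative classifier, each single point of $N(v)$ changes the outcome. Hence $\mathrm{sens}(k)=\min\{1,\Lambda/k\}$, and the map is PAC-preserving exactly when $\Lambda<\infty$. This agrees with Cohen et al. (2024).

**Noisy responses.** Let $\ell(h,(v,y))=F(\pi_v\{h\ne y\})$, with atomless probability measures $\pi_v$ and $F:[0,1]\to[0,1]$. The map is PAC-preserving exactly when $F$ is continuous. This locates the boundary between the positive and negative results of Raman et al. (2023).

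Indeed, for continuous $F$ and any $\eta>0$, there is $L_\eta$ with $|F(p)-F(p')|\le\eta+L_\eta|p-p'|$. Hence $\mathrm{sens}(k)\le\eta+L_\eta/k$. If $F$ is discontinuous at $p_0$, there are $\eta>0$ and points $p$ arbitrarily near $p_0$ with $|F(p)-F(p_0)|>\eta$. Take $h$ with $\pi_v\{h\ne y\}=p_0$. For $p$ near enough, each of $k$ disjoint blocks moves this value to $p$, so $\mathrm{sens}(k)\ge\eta$.

**Adaptive search.** A person probes the classifier, adaptively and at random, before responding. Suppose that for every $h$ the expected number of probes is at most $T$, counting the final prediction. Runs on $h$ and $h^B$ with the same randomness agree until $B$ is probed. Hence $\mathrm{sens}(k)\le T/k$.

**Low-degree responses.** Suppose each $\ell(\cdot,z)$ is a polynomial of degree at most $r$ in finitely many predictions. The argument of Nisan and Szegedy (1994) gives $\mathrm{sens}(k)\le2r^2/k$, as follows. Take disjoint blocks that all move the loss in the same direction, and flip each independently with probability $t$. The expected loss is a polynomial $p:[0,1]\to[0,1]$ of degree at most $r$, and $p'(0)$ is the sum of the individual changes. The Markov brothers' inequality gives $|p'(0)|\le r^2$.

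Thus $\widetilde O(dr^2/\epsilon^2)$ samples suffice, whatever the number of variables or the coefficients.

Contraction against a fixed measure cannot give this bound. Let $A$ be an $N\times N$ Hadamard matrix, let $a,c\in\{-1,1\}^N$ list $2N$ predictions, and put
$$\ell=\frac12+\frac1{2N^2}\sum_ic_i(Aa)_i^2\in[0,1].$$
When $a$ is row $i$ of $A$, this cubic equals $(1+c_i)/2$. So any bound $|\ell(f)-\ell(g)|\le L\mu\{f\ne g\}$ with a fixed probability measure $\mu$ needs $L\ge N$. In contrast, $T=18$ works for all $N$.

**Interacting populations.** Let
$$\mathrm{PR}_D(h)=F\big(\mathbb E_D\ell_1(h,Z),\dots,\mathbb E_D\ell_r(h,Z)\big),$$
where $F$ is uniformly continuous on a bounded convex domain, and each $\ell_i$ is bounded with vanishing block sensitivity. As above, $F$ is Lipschitz up to an arbitrarily small additive error. Each empirical mean has variance $O(1/m)$, so (c) holds. This covers congestion in which the label response depends continuously on the share of positive predictions. It also covers reweighting by $\psi(x,y,h(x))\in[1/M,M]$ with an unknown normalizing constant.

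**Tipping points.** Suppose all labels are reversed once $p=\mathbb P_D[Y=1]$ exceeds $1/2$. Then $\mathrm{sens}(k)\le1/k$. The risk difference between an initially perfect classifier and its negation jumps by $2$ at $p=1/2$, while its expected plug-in estimate is a polynomial in $p$. Hence $\mathrm{bias}(m)\ge1$. Together with best responses of unbounded degree, this shows that neither condition in (c) implies the other.

## 6 Conclusion

Under Assumptions 3.1, a performative effect preserves PAC learnability exactly when its bias and block sensitivity vanish, and PERM succeeds whenever they do. Kirev et al. (2025) suggested that simulated retraining might give guarantees for more general maps. Within these assumptions, neither it nor any other proper algorithm learns all VC classes under more maps than plug-in PERM.

Our results concern known maps and do not address computation. We leave open the corresponding characterization for improper learners. It must be different, because improper learners can handle all adversarial perturbation sets (Montasser et al., 2019).

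---

# Supplementary Material

- Appendix A proves the upper bounds of Section 4.2.
- Appendix B proves the necessity results of Section 4.3.
- Appendix C proves Theorem 5.1.

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 4.1

Fix $h$ and let $\mathcal B=\{B\subseteq\Omega:\rho(h,h^B)>2\epsilon\}$. If $\mathcal B$ is empty, any measure works. Otherwise, suppose that no probability measure gives every member of $\mathcal B$ mass at least $1/(4b^2)$. By the minimax theorem there is a distribution $\pi$ on $\mathcal B$ with
$$p_x:=\mathbb P_{B\sim\pi}[x\in B]<\frac1{4b^2}\qquad\text{for all }x\in\Omega .$$

**Step 1: random blocks on a tree.** Take the infinite $(2b+1)$-regular tree, and call the two sides of its bipartition *sites* and *hubs*. Give each site $u$ a block $B_u\sim\pi$ and a uniform priority in $[0,1]$, all independently.

For $x\in\Omega$, consider the sites whose blocks contain $x$, and join two of them if they share a hub. Call the resulting components *$x$-clusters*.

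There are $(2b+1)(2b)^{2j-1}$ sites at distance $2j$ from a site $u$. Such a site lies in the $x$-cluster of $u$ only if the $j$ sites after $u$ on the path to it all have $x$ in their blocks. The probability that the cluster reaches distance $2j$ is therefore at most $2(4b^2p_x)^j$, which tends to zero.

Almost surely, then, all clusters are finite and all priorities are distinct. The *root* of a cluster is its site of smallest priority.

**Step 2: splitting the blocks.** Let $e$ be an edge whose site is $u$. Define $A_e\subseteq B_u$ to be the set of those $x\in B_u$ for which the tree path from $u$ to the root of its $x$-cluster does not begin with $e$. This includes the case in which $u$ is the root. Two disjointness properties follow.

- At a site $u$, the sets $B_u\setminus A_e$ are pairwise disjoint, because a path has at most one first edge.
- At a hub, the sets $A_e$ are pairwise disjoint. Indeed, all adjacent sites whose blocks contain $x$ lie in one cluster. All but at most one of them reach its root through that hub.

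**Step 3: counting edges.** By insensitivity at $h$, at most $b$ edges at each hub satisfy $\rho(h,h^{A_e})>\epsilon$.

The classifier $h^{A_e}$ is also obtained from $h^{B_u}$ by flipping $B_u\setminus A_e$. By insensitivity at $h^{B_u}$, at most $b$ edges at each site $u$ satisfy $\rho(h^{B_u},h^{A_e})>\epsilon$.

The law of the construction is invariant under the tree automorphisms that preserve the bipartition, and these act transitively on edges. A fixed edge therefore satisfies each of the two inequalities with probability at most $b/(2b+1)$. With positive probability it satisfies neither. In that case the triangle inequality gives $\rho(h,h^{B_u})\le2\epsilon$, contradicting $B_u\in\mathcal B$. ∎

### A.2 Proof of Lemma 4.2

We use the following bound of Haussler (1995). Let $\mu$ be a probability measure. In a class of VC dimension at most $d$, any set with pairwise distances $\mu\{f\ne g\}\ge\eta$ has at most $e(d+1)(2e/\eta)^d$ elements.

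Put $\gamma=1/(8b^3)$. By taking a maximal $\gamma/2$-separated set, we can split such a class into at most
$$K=e(d+1)(32eb^3)^d$$
parts, each of $\mu$-diameter at most $\gamma$.

Let $G\subseteq\mathcal H$ be finite, with pairwise $\rho$-distances greater than $3\epsilon$. We show that $|G|\le(b+1)K^{b+1}$. A maximal such $G$ is then the required cover.

Let $\Omega$ be the set of cells of the finite partition of $\mathcal X$ generated by $G$. Identify the classifiers that are constant on cells with $\{-1,1\}^\Omega$, and take the measures $\mu_h$ from Lemma 4.1.

Suppose that $|G|>(b+1)K^{b+1}$, and set $G_0=G$. For $t=1,\dots,b+1$, choose any $h_t\in G_{t-1}$. Split $G_{t-1}$ into at most $K$ parts of $\mu_{h_t}$-diameter at most $\gamma$, and let $G_t$ be a largest part. Then $|G_{b+1}|>b+1$, so some $g\in G_{b+1}$ differs from all the $h_t$. Define
$$E_t=\{h_t\ne g\},\qquad B_t=E_t\setminus\bigcup_{u>t}E_u .$$
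The blocks $B_t$ are pairwise disjoint.

For $u>t$, both $h_u$ and $g$ lie in $G_t$, so $\mu_{h_t}(E_u)\le\gamma$. The classifiers $g^{B_t}$ and $h_t$ differ exactly on $E_t\setminus B_t$. This set has $\mu_{h_t}$-mass at most $b\gamma<1/(4b^2)$. Lemma 4.1 gives $\rho(h_t,g^{B_t})\le2\epsilon$, and hence
$$\rho(g,g^{B_t})\ge\rho(g,h_t)-2\epsilon>\epsilon\qquad(t=1,\dots,b+1).$$
This contradicts insensitivity at $g$. ∎

### A.3 Proof of Theorem 4.2

Fix a classifier $h_0$. For any distribution $Q$, put $\Delta_h(Q)=\mathrm{PR}_Q(h)-\mathrm{PR}_Q(h_0)$. For an $m$-tuple $s$ of examples, put $\kappa_h(s)=\Delta_h(\widehat D_s)\in[-1,1]$. Let $p_h(Q)=\mathbb E_{s\sim Q^m}\kappa_h(s)$. By the definition of bias,
$$|p_h(Q)-\Delta_h(Q)|\le\epsilon\qquad\text{for all }h\text{ and }Q.\tag{1}$$

**Step 1: reduction to a U-statistic.** Let $U_h$ be the average of $\kappa_h$ over all $m$-tuples from $S$ with distinct indices. When $m$ indices are drawn with replacement, a repeat has probability at most $m^2/(2n)$. Hence $|U_h-p_h(\widehat D_S)|\le m^2/n$.

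Apply (1) to both $Q=D$ and $Q=\widehat D_S$. With $Z=\sup_{h\in\mathcal H}|U_h-p_h(D)|$, we obtain
$$\sup_{h\in\mathcal H}|\Delta_h(\widehat D_S)-\Delta_h(D)|\le2\epsilon+\frac{m^2}n+Z.\tag{2}$$

**Step 2: symmetrization.** Let $N=\lfloor n/m\rfloor$. Following Hoeffding (1963), write $U_h$ as the average, over all permutations of $S$, of the mean of $\kappa_h$ on $N$ consecutive disjoint batches of size $m$. Jensen's inequality and symmetrization give
$$\mathbb EZ\le2\,\mathbb E\sup_{h\in\mathcal H}\Big|\frac1N\sum_{i=1}^N\sigma_i\kappa_h(s_i)\Big|,$$
where the $s_i\sim D^m$ are independent and the $\sigma_i$ are independent uniform signs.

**Step 3: covering.** Condition on the batches, and define
$$\rho(f,g)=\frac1N\sum_i|\kappa_f(s_i)-\kappa_g(s_i)|=\frac1N\sum_i|\mathrm{PR}_{s_i}(f)-\mathrm{PR}_{s_i}(g)|.$$
Over any $k$ disjoint blocks, the average of $\rho(h,h^B)$ is at most $\mathrm{sens}(k)\le\epsilon$. Thus $\rho$ is $(k,\epsilon)$-insensitive. Lemma 4.2 and Massart's finite-class lemma give
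$$\mathbb EZ\le6\epsilon+C\sqrt{dk\ln(2k)/N}.$$

**Step 4: concentration.** Changing one example changes $Z$ by at most $2m/n$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$Z\le\mathbb EZ+m\sqrt{2\ln(1/\delta)/n}.$$
For the stated $n$, the right side of (2) is then at most $9\epsilon$. Applying this to both $f$ and $g$ gives the bound $18\epsilon$. The excess risk of PERM is at most $18\epsilon+1/n\le19\epsilon$. ∎

## B Proofs of Necessity

Throughout this appendix, (A1) holds and every two-element class is learnable. Both propositions assume this much, because two-element classes have VC dimension one.

### B.1 Placing Several Problems on Separate Tags

For each nonempty countable set $J$, fix a bijection between $J\times\mathbb N$ and $\mathbb N$, so that tags can be read as pairs $(j,w)$. Given classifiers $(h_j)_{j\in J}$, let $[h_j]_{j\in J}$ be the classifier
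$$(v,(j,w))\mapsto h_j(v,w).$$
For a distribution $\lambda$ on $J$, let $\lambda\otimes D$ be the law obtained by attaching an independent index $j\sim\lambda$ to the tag of an example from $D$.

Applying (A1) to $w\mapsto(j,w)$ gives
$$\mathrm{PR}_{\delta_j\otimes D}([h_i]_{i\in J})=\mathrm{PR}_D(h_j).\tag{3}$$
For $\sigma:J'\to J$ and a distribution $\lambda$ on $J'$, applying it to $(j,w)\mapsto(\sigma(j),w)$ gives
$$\mathrm{PR}_{\lambda\otimes D}([h_{\sigma(j)}]_{j\in J'})=\mathrm{PR}_{\sigma\lambda\otimes D}([h_j]_{j\in J}).\tag{4}$$

Let $\phi_{f,g,D}(t)$ be the risk of $[f,g]$ under $(1-t,t)\otimes D$. By (3), its values at $0$ and $1$ are $\mathrm{PR}_D(f)$ and $\mathrm{PR}_D(g)$.

Suppose $\lambda$ gives mass $t$ to a set of indices where $h_j=g$, and mass $1-t$ to a disjoint set where $h_j=f$. Then
$$\mathrm{PR}_{\lambda\otimes D}([h_j]_{j\in J})=\phi_{f,g,D}(t).\tag{5}$$
To see this, let $J'$ be the union of the two sets. Apply (4) once to the inclusion $J'\to J$, and once to the map collapsing each set to a point.

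**Lemma B.1.** *For all $\epsilon,\delta$ there is $n_2(\epsilon,\delta)\ge1$ such that every two-element class has an $(\epsilon,\delta)$-learner using that many samples.*

*Proof.* Otherwise, for each $n\ge1$ there is a pair $\{f_n,g_n\}$ with no such learner using $n$ samples. The pair $\{[f_j]_{j\ge1},[g_j]_{j\ge1}\}$ has a learner using some number $n$ of samples. Attach the index $n$ to every example before running it. By (3), this is a learner for $\{f_n,g_n\}$, a contradiction. ∎

**Lemma B.2.** *Let $\theta=1/(4n_2(\epsilon,1/4))$. For all $f,g,D$, if $|t-t'|\le\theta$, then $|\phi_{f,g,D}(t)-\phi_{f,g,D}(t')|\le\epsilon$.*

*Proof.* Let $t<t'$ and write $\phi=\phi_{f,g,D}$. Set
$$F=[g,f,g,f],\qquad G=[g,f,f,g],$$
$$\lambda=(t,\,1-t',\,t'-t,\,0),\qquad\lambda'=(t,\,1-t',\,0,\,t'-t).$$
By (5), the risks of $F$ and $G$ under $\lambda\otimes D$ are $\phi(t')$ and $\phi(t)$. Under $\lambda'\otimes D$ they are exchanged.

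If these values differ by more than $\epsilon$, an $(\epsilon,1/4)$-learner must return $F$ under one distribution and $G$ under the other, each with probability at least $3/4$. The two sample laws must then be at total variation distance at least $1/2$. But their distance is at most $n_2(\epsilon,1/4)\,\theta=1/4$. ∎

### B.2 Proof of Proposition 4.1

Fix $\epsilon\in(0,1)$ and let $n=n_2(\epsilon,\epsilon)$. Fix classifiers $f,g$, and write $\Delta(D)=\mathrm{PR}_D(f)-\mathrm{PR}_D(g)$.

**Step 1: a known offset.** Let $F=[f,+1]$ and $G=[g,-1]$, indexed by $\{1,2\}$, where $\pm1$ denote the constant classifiers. Let $z_\pm=((v_0,(2,1)),\pm1)$. For $u\in[-1,1]$, define
$$D_u=\tfrac12(\delta_1\otimes D)+\tfrac{1+u}4\delta_{z_+}+\tfrac{1-u}4\delta_{z_-}.$$
Applying (A2) twice and then (3) gives
$$\mathrm{PR}_{D_u}(F)-\mathrm{PR}_{D_u}(G)=\tfrac12(\Delta(D)-u).$$

**Step 2: an estimator from a learner.** Given $s\sim D^n$, draw $u$ uniformly from $[-1,1]$. Attach the index $1$ to each example. Then, independently for each example, replace it by $z_+$ with probability $(1+u)/4$ and by $z_-$ with probability $(1-u)/4$. Conditionally on $u$, the result has law $D_u^n$.

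Run the $(\epsilon,\epsilon)$-learner for $\{F,G\}$ on this sample. Output $+1$ if it returns $G$, and $-1$ otherwise. Let $\kappa(s)\in[-1,1]$ be the expected output given $s$. The function $\kappa$ does not depend on $D$.

If $|u-\Delta(D)|>2\epsilon$, the expected output given $u$ is within $2\epsilon$ of $\operatorname{sign}(\Delta(D)-u)$. The remaining values of $u$ have probability at most $2\epsilon$. Moreover, $\mathbb E_u\operatorname{sign}(\Delta(D)-u)=\Delta(D)$. Hence $p(D):=\mathbb E_{D^n}\kappa$ satisfies
$$|p(D)-\Delta(D)|\le6\epsilon\qquad\text{for every }D.\tag{6}$$

**Step 3: passing to the plug-in estimator.** Let $S\sim D^m$ and draw $n$ of its indices with replacement. A repeat has probability at most $n^2/(2m)$. Given no repeat, the selected examples have law $D^n$. Thus $|\mathbb E\,p(\widehat D_S)-p(D)|\le n^2/m$.

Applying (6) to both $D$ and $\widehat D_S$ gives
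$$|\mathbb E\,\Delta(\widehat D_S)-\Delta(D)|\le12\epsilon+n^2/m.$$
The number $n$ does not depend on $f$, $g$ or $D$. Therefore $\limsup_m\mathrm{bias}(m)\le12\epsilon$, and $\epsilon$ was arbitrary. ∎

### B.3 Proof of Proposition 4.2

Suppose that, for some $\epsilon>0$, we have $\mathrm{sens}(k)>4\epsilon$ for infinitely many $k$. Take $\theta$ from Lemma B.2, and fix an integer $q\ge4/\theta$. Write $[q]=\{1,\dots,q\}$.

**Step 1: good and bad classifiers.** Suppose $k$ numbers in $[-1,1]$ have mean absolute value above $4\epsilon$. Then more than $2\epsilon k$ of them exceed $2\epsilon$ in absolute value, and at least half of those have the same sign.

So for every $r\ge1$ there are $D_r$, $h_r$ and pairwise disjoint blocks $B_{r,a}$, indexed by $a\in[q]^r\cup\{*\}$, such that one of the following holds.

- Flipping any one of the blocks lowers $\mathrm{PR}_{D_r}(h_r)$ by more than $2\epsilon$. In this case set $g_{r,a}=h_r^{B_{r,a}}$ and $f_{r,a}=h_r$.
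- Flipping any one of the blocks raises it by more than $2\epsilon$. In this case set $g_{r,a}=h_r$ and $f_{r,a}=h_r^{B_{r,a}}$.

In both cases,
$$\mathrm{PR}_{D_r}(f_{r,a'})>\mathrm{PR}_{D_r}(g_{r,a})+2\epsilon\qquad\text{for all }a,a'.\tag{7}$$

**Step 2: the class.** Let $J=\{(r,i,c):r\ge1,\ i\in[r],\ c\in[q]\}$. For $r\ge1$ and $a\in[q]^r$, form a classifier $H_{r,a}$ as in Appendix B.1, with the following component at index $(r',i,c)$:
$$\begin{cases}g_{r,a}&\text{if }r'=r\text{ and }c=a_i,\\ f_{r,a}&\text{if }r'=r\text{ and }c\ne a_i,\\ f_{r',*}&\text{if }r'\ne r.\end{cases}$$
Let $\mathcal H$ be the countable class of all the $H_{r,a}$.

**Step 3: the VC dimension is at most one.** Let $H_*$ be the classifier with component $f_{r,*}$ at every index $(r,i,c)$. Consider the copy of a point $x$ at index $(r,i,c)$. The set of pairs $(r',a')$ for which $H_{r',a'}$ disagrees with $H_*$ at this point is:

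- contained in $\{(r,a)\}$, if $x\in B_{r,a}$ with $a\ne*$;
- empty or equal to $\{r\}\times[q]^r$, if $x\in B_{r,*}$;
- empty otherwise.

Any two such sets are nested or disjoint. For a shattered pair of points they would be neither. So no pair is shattered.

**Step 4: the class is not learnable.** Consider any learner using $n$ samples, and take $r\ge4n/\theta$. Draw $a$ uniformly from $[q]^r$. Let $\lambda_a$ be uniform on $\{(r,i,a_i):i\in[r]\}$, and let the data come from $\lambda_a\otimes D_r$. By (5), the risks are as follows.

- $H_{r,a}$ has risk $\mathrm{PR}_{D_r}(g_{r,a})$.
- For $r'\ne r$, every $H_{r',a'}$ has risk $\mathrm{PR}_{D_r}(f_{r,*})$.
- $H_{r,a'}$ has risk $\phi_{f_{r,a'},g_{r,a'},D_r}(t)$, where $t$ is the fraction of coordinates on which $a'$ and $a$ agree. If $t\le\theta$, Lemma B.2 shows that this risk is at least $\mathrm{PR}_{D_r}(f_{r,a'})-\epsilon$.

By (7), the learner has excess risk at most $\epsilon$ only if it returns some $H_{r,a'}$ with $t>\theta$. Put $t=0$ if it returns a classifier with $r'\ne r$.

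The sample reveals at most $n$ coordinates of $a$, and the others remain uniform given the sample. Hence
$$\mathbb Et\le\frac nr+\frac1q\le\frac\theta2 .$$
By Markov's inequality, the learner succeeds with probability at most $1/2$ on average over $a$, and therefore for some $a$. So $\mathcal H$ has no $(\epsilon,1/4)$-learner, contrary to the hypothesis. ∎

## C Proof of Theorem 5.1

**Upper bound.** Fix a sample $z_1,\dots,z_n$, and let
$$\rho(f,g)^2=\frac1n\sum_i\big(\ell(f,z_i)-\ell(g,z_i)\big)^2.$$
Each difference has absolute value at most one. Applying the sensitivity bound to the point masses $\delta_{z_i}$ therefore gives $\sum_j\rho(h,h^{B_j})^2\le T$ for any disjoint blocks $B_j$.

So for $u\in(0,1]$, the pseudometric $\rho$ is $(\lceil9T/u^2\rceil,u/3)$-insensitive. By Lemma 4.2, the covering number of $\mathcal H$ at radius $u$ satisfies
$$\ln\mathcal N(u)\le CdTu^{-2}\ln(2T/u).$$

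By Dudley's entropy bound, for every $\alpha\in(0,1)$ the empirical Rademacher average of the loss class is at most
$$4\alpha+\frac{12}{\sqrt n}\int_\alpha^1\sqrt{\ln\mathcal N(u)}\,du\le4\alpha+C\sqrt{\frac{dT}n}\,\ln^{3/2}\frac{2T}\alpha .$$
Take $\alpha=\epsilon/64$. For the stated $n$, symmetrization and McDiarmid's inequality give $\sup_{h\in\mathcal H}|\mathrm{PR}_S(h)-\mathrm{PR}_D(h)|\le\epsilon/4$ with probability at least $1-\delta$. The excess risk of PERM is then at most $\epsilon/2+1/n\le\epsilon$.

**Lower bound.** Let $L=T-1$, and let $\mathcal V$ be the set of $\pm1$ strings of length at most $L$. A person with tag $w$ starts at the empty string and repeatedly appends $h(v,w)$ to the current string $v$. On reaching length $L$, the person is classified at that string. The label and tag do not change. This procedure makes $T$ probes, so $\mathrm{sens}(k)\le T/k$.

Use $dL$ tags $(i,j)\in[d]\times[L]$. For $a=(a_1,\dots,a_d)$ with each $a_i\in\{-1,1\}^L$, define
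$$h_a(v,(i,j))=\begin{cases}a_{i,|v|+1}&\text{if }v\text{ is a proper prefix of }a_i,\\ a_{i,j}&\text{if }v=a_i,\\ -1&\text{otherwise,}\end{cases}$$
and let $h_a=-1$ on all other tags.

The value at a point $(v,(i,j))$ depends only on $a_i$. The set of $a_i$ that make it positive is either empty or consists of all strings with a given prefix. Such sets are nested or disjoint, so no two points with the same $i$ are shattered. Hence the class $\{h_a\}$ has VC dimension at most $d$.

After responding, a person with tag $(i,j)$ receives the prediction $a_{i,j}$. The performative problem therefore contains ordinary agnostic learning of all binary functions on $dL$ points. For $\epsilon,\delta<1/64$, this requires at least $dL/(320\epsilon^2)$ samples (Anthony and Bartlett, 1999, Theorem 5.2). ∎
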